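# A One-Identity Proof of the Exact Gradient Update for Very Large Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural language models and recommender systems are often trained on targets that have a huge dimension $D$ but only $K$ non-zero entries. With $d$ units in the last hidden layer, a direct gradient step on the output layer costs $O(Dd)$. Vincent, de Brébisson and Bouthillier showed that, for squared error and other spherical losses, $O(d^2+Kd)$ operations give the same loss, gradient and update. Their proof combines a factorization identity, the Sherman–Morrison–Woodbury formula and an expansion of the updated Gram matrix. We give a proof that rests on a single one-line cancellation. We describe the layer by $d$ input–output pairs and show that a gradient step adds a multiple of the training example to each pair. The same line maintains the one inverse that is needed, and it covers minibatches and all spherical losses.

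## 1 Introduction

A sparse target does not give a sparse gradient. The output of a network is dense, so one example generally changes every entry of the $D\times d$ output matrix $W$. Vincent, de Brébisson and Bouthillier [1] found that this change can nevertheless be carried out exactly, in time independent of $D$. The work closest to ours is of two kinds:

- *Exact updates for sparse targets.* The algorithm of [1] stores $W=VU$, together with $U^{-T}$ and $W^TW$. The longer report [2] develops it for the spherical family of losses. We know of no simpler proof than the one given in these two papers.
- *Factored representations in other problems.* Storing a vector as a scalar times a sparsely updated vector is a familiar device in stochastic gradient methods [3]. Brand [4] uses a tall factor times a small one to update singular value decompositions. Luo et al. [5] do so for Oja's rule, and they maintain the Gram matrix of the sparsely updated factor.

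We keep the factors of [1] and use the same choice of Gram matrix as [5]. Our contribution is the argument. We follow a basis of the graph of $W$, and the correctness of the weights and of the inverse then become two instances of one identity. The proof uses no result from the works above. We present it first for squared error on one example, then for minibatches and general losses.

## 2 The problem

### 2.1 Setting and statement

**Notation:** Vectors are columns, $e_i$ is a coordinate vector, and $\mathbf 1\in\mathbb R^D$ is the all-ones vector. We assume $1\le K,d\le D$. A $K$-sparse vector is given as a list of at most $K$ indices and values. Arithmetic is exact and has unit cost.

**Output layer and losses:** An example consists of a hidden vector $h\in\mathbb R^d$ and a $K$-sparse target $y\in\mathbb R^D$ with support $S$. The output is $o=Wh$. A loss is *spherical* if

$$L=\ell(q,s,S,o_S,y_S),\qquad q=\|o\|^2,\quad s=\mathbf 1^To,$$

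where $\ell$ is differentiable in $(q,s,o_S)$ at the points encountered. We write $\ell_q$, $\ell_s$ and $\ell_i$ ($i\in S$) for its partial derivatives. The squared error $\|o-y\|^2$ and the logarithm of the spherical softmax are of this form.

**Training:** With $\nabla_o=\partial L/\partial o$, a step returns $L$ and $\nabla_h=W^T\nabla_o$, and replaces $W$ by $W_{new}=W-\eta\nabla_oh^T$. A minibatch step sums the updates of $m$ examples, all evaluated at the same $W$. The examples and the learning rate $\eta$ may depend on earlier results, so the lower layers are unrestricted.

**Theorem** (after [1, 2]). *From any initial $W$, after $O(Dd^2)$ preprocessing and with a state of size $O(Dd)$, one can perform any sequence of the following steps. Each returns the exact losses and gradients $\nabla_h$, and keeps the exact weights in the form $W=VU$ with $U$ of size $d\times d$.*

*(a) A squared error step on one example with $2\eta\|h\|^2\ne1$ takes $8d^2+2Kd+O(d+K)$ multiply-adds.*

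*(b) A step on $m\ge1$ examples with a spherical loss takes $O(m(d^2+Kd))$ operations, plus $m$ evaluations of $\ell$ and its partial derivatives, provided that $I_d-2\eta\sum_{j=1}^m\ell_q^{(j)}h_jh_j^T$ is invertible.*

The condition in (a) is a special case of the one in (b). The original algorithm needs it too, since it multiplies $U$ by this matrix and then uses the inverse of the product. The Appendix, which is not part of the proof, treats the steps that (a) excludes.

### 2.2 The easy part: sparse reads and writes

Let $V$ be a stored $D\times d$ matrix and let $z$ be $K$-sparse. Two operations touch only $K$ rows and cost $O(Kd)$:

- **Read:** compute $V^Tz$.
- **Write:** replace $V$ by $V_{new}=V+zc^T$, for a given $c\in\mathbb R^d$.

The Gram matrix $G=V^TV$ follows a write at the cost of two reads and $O(d^2)$ operations, because

$$G_{new}=(V^T+cz^T)V_{new}=G+(V^Tz)c^T+c\,(V_{new}^Tz)^T.\tag{1}$$

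### 2.3 The hard part: the dense term

For squared error we have $\nabla_o=Wx-z$ with $(x,z)=(2h,2y)$, so the step is

$$W_{new}=W-\eta(Wx-z)h^T.\tag{2}$$

The dense vector $Wx$ prevents this from being a write. We will make it cancel.

## 3 An exact update from a single identity

Take a basis of $\mathbb R^d$, arranged as the columns of a matrix $P$, and store the outputs $V$ of the layer on that basis. The full state is $(P,V,U,G)$, with the invariants

$$WP=V,\qquad UP=I_d,\qquad G=V^TV.\tag{3}$$

Since $P$ is square, $U=P^{-1}$ and $W=VU$. Initially $P=U=I_d$ and $V=W$, and computing $G$ costs $O(Dd^2)$.

### 3.1 Obtaining the loss and the gradient on $h$

Put $u=Uh$, so that $o=Vu$. Then

$$L=u^TGu-2u^T(V^Ty)+y^Ty,\qquad \nabla_h=U^T(GUx-V^Tz).\tag{4}$$

Both cost $O(d^2+Kd)$.

### 3.2 Updating the weights

We add a multiple of the pair $(x,z)$ to each stored input–output pair:

$$P_{new}=P+xc^T,\qquad V_{new}=V+zc^T,\qquad\text{where}\quad c=\frac{\eta P^Th}{1-\eta h^Tx}.\tag{5}$$

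Clearing the denominator gives $c^T=\eta h^TP_{new}$. Hence, for **every** matrix $A$ and vector $b$ of compatible sizes,

$$\boxed{\big(A-\eta(Ax-b)h^T\big)P_{new}=AP+Axc^T-(Ax-b)c^T=AP+bc^T.}\tag{6}$$

Taking $(A,b)=(W,z)$ gives $W_{new}P_{new}=V_{new}$, which is the first invariant.

### 3.3 Bookkeeping: the same identity with target zero

We train $U$ as if it were a layer with target zero:

$$U_{new}=U-\eta(Ux)h^T.\tag{7}$$

Taking $(A,b)=(U,0)$ in (6) gives $U_{new}P_{new}=UP=I_d$, which is the second invariant. The change to $V$ is a write, so (1) gives the third.

### 3.4 The complete algorithm and its cost

Algorithm 1 collects (1), (4), (5) and (7) for $(x,z)=(2h,2y)$. Its last step saves a read by using $V_{new}^Tz=V^Tz+\|z\|^2c$.

**Algorithm 1.** One squared error step. The counts omit terms of order $d+K$.

| Step | Operation | Multiply-adds |
|---|---|---|
| 1 | $u=Uh,\quad g=Gu,\quad n=V^Ty$ | $2d^2+Kd$ |
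| 2 | $L=u^T(g-2n)+y^Ty,\quad\nabla_h=2U^T(g-n)$ | $d^2$ |
| 3 | $c=\eta P^Th/(1-2\eta h^Th)$ | $d^2$ |
| 4 | $P\leftarrow P+2hc^T,\quad V\leftarrow V+2yc^T$ | $d^2+Kd$ |
| 5 | $U\leftarrow U-2\eta uh^T$ | $d^2$ |
| 6 | $G\leftarrow G+2nc^T+c\,(2n+4(y^Ty)c)^T$ | $2d^2$ |
| | **Total** | $8d^2+2Kd$ |

By induction the invariants hold after every step, which proves part (a). ∎

For $K\approx d$ the total is about $10d^2$. This is within the $12d^2$ of [1], so the speedup of $D/(4d)$ over the direct method's $3Dd$ operations follows as well.

### 3.5 Extension to minibatches

Let $H,X,Z$ have as columns the vectors $h,x,z$ of the $m$ examples, so that $W_{new}=W-\eta(WX-Z)H^T$. We first apply (4) to each example. Then we set

$$P_{new}=P+XC,\qquad V_{new}=V+ZC,\qquad U_{new}=U-\eta(UX)H^T,$$

where the $m\times d$ matrix $C$ satisfies $C=\eta H^TP_{new}$. Identity (6) now reads

$$\big(A-\eta(AX-B)H^T\big)P_{new}=AP+AXC-(AX-B)C=AP+BC.$$

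The choices $(A,B)=(W,Z)$ and $(U,0)$ give the first two invariants. The change to $V$ consists of $m$ writes, so (1) gives the third. All of this costs $O(m(d^2+Kd))$.

It remains to find $C$. The hypothesis in (b) says that $I_d-\eta XH^T$ is invertible, and we solve the smaller of two linear systems:

- If $m\ge d$, solve $(I_d-\eta XH^T)P_{new}=P$ and put $C=\eta H^TP_{new}$.
- If $m<d$, solve $(I_m-\eta H^TX)C=\eta H^TP$. This system is nonsingular: $v=\eta H^TXv$ implies $(I_d-\eta XH^T)Xv=0$, so $Xv=0$ and then $v=0$.

In either case, forming the system and solving it by Gaussian elimination costs $O(md^2)$.

### 3.6 Extension to all spherical losses

By the chain rule, every spherical loss has $\nabla_o=Wx-z$ with

$$x=2\ell_q\,h,\qquad z=-\ell_s\mathbf 1-\sum_{i\in S}\ell_ie_i.$$

The arguments of $\ell$ are $q=u^TGu$, $s=u^T(V^T\mathbf 1)$ and $o_i=u^T(V^Te_i)$. The formula for $\nabla_h$ in (4) and all the updates above hold for arbitrary $x$ and $z$. So we only need reads and writes for vectors $z=t+\beta\mathbf 1$ with $t$ sparse.

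For this, store $V$ as $\tilde V+\mathbf 1\omega^T$, starting from $\omega=0$, and keep $\sigma=V^T\mathbf 1$. (Column sums are also tracked in [2].)

- **Read:** $V^Tz=\tilde V^Tt+(\mathbf 1^Tt)\,\omega+\beta\sigma$.
- **Write:** add $tc^T$ to $\tilde V$, add $\beta c$ to $\omega$, and add $(\mathbf 1^Tt+\beta D)c$ to $\sigma$.

Each costs $O(Kd)$, and reading a single $e_i$ costs $O(d)$. This proves part (b). ∎

## 4 Comparison with the original argument

The proof in [1, 2] is elementary, but it justifies each stored object by a different computation. The table shows what replaces each one.

| To be shown | In [1, 2] | Here |
|---|---|---|
| The weights are correct | Expansion of $V_{new}U_{new}$, using $U_{new}^{-1}$ | (6) with $(W,z)$ |
| The inverse is correct | Sherman–Morrison formula, quoted | (6) with $(U,0)$ |
| The Gram matrix is correct | Expansion of $W_{new}^TW_{new}$ under a dense change, regrouped in terms of the loss and its gradient | (1), which does not involve the loss |
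| Minibatches | Woodbury formula, quoted, and an auxiliary matrix of residual inner products | (6) with matrices |
| Other losses | Outlined in [1], derived separately in [2, Section 4] | Another pair $(x,z)$ |

For squared error, our $V$, $U$ and $P^T$ are the same matrices as the $V$, $U$ and $U^{-T}$ of [1]. The conditioning problem discussed there therefore remains. We have run no experiments and make no claim about rounding errors.

## 5 Conclusion and future work

A gradient step with a spherical loss adds multiples of one cheaply stored pair $(x,z)$ to a basis of the graph of $W$. Identity (6) expresses this fact, and the theorem follows by applying it to two matrices and counting operations. The Appendix uses the same viewpoint to perform the singular steps, on which the original algorithm is undefined, in amortized time $O(Kd^2)$. We do not know whether those steps can also be done in $O(d^2+Kd)$.

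## Appendix: Singular steps

We show that any $T$ single-example squared error steps, with no condition on $\eta$ or $h$, can be performed exactly in total time $O(Dd^2+TKd^2)$. For bounded $K$, as in next-word prediction, this is $O(d^2)$ per example plus a term of the same order as the preprocessing.

**The update.** Nonsingular steps use Algorithm 1, so suppose $2\eta\|h\|^2=1$. Formula (4) still applies. We have $W_{new}h=y$, and $W_{new}$ agrees with $W$ on vectors orthogonal to $h$. We therefore exchange one stored pair for $(h,y)$.

Let $\gamma=P^Th$, which is non-zero. Choose $k$ with $\gamma_k\ne0$ and put $E=I_d-e_k\gamma^T/\gamma_k$, so that $h^TPE=0$ and $Ee_k=0$. Set

$$P_{new}=PE+he_k^T,\qquad V_{new}=VE+ye_k^T.$$

The three invariants are restored as follows.

- The columns of $PE$ are orthogonal to $h$, so $W_{new}P_{new}=WPE+ye_k^T=V_{new}$.
- Likewise, $\tilde U=U-2\eta(Uh)h^T$ satisfies $\tilde UP_{new}=E$, which agrees with $I_d$ outside row $k$. Since $h^TP_{new}=\|h\|^2e_k^T$, replacing row $k$ of $\tilde U$ by $h^T/\|h\|^2$ gives $U_{new}$.
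- The Gram matrix of $VE$ is $E^TGE$, and (1) accounts for the write $ye_k^T$.

Because $E-I_d$ has rank one, all of this costs $O(d^2+Kd)$, apart from forming $VE=V-(Ve_k)\gamma^T/\gamma_k$.

**The cost of forming $VE$.** For each column $j$ of $V$, keep a set $S_j$ that contains its support, stored as a list with a size counter and membership flags. Initially every $S_j$ is $\{1,\dots,D\}$. Every step, singular or not, ends by inserting the support of $y$ into all the sets, at cost $O(Kd)$. We maintain the property that the sets are totally ordered by inclusion.

In a singular step, choose $k$ with $|S_k|$ smallest among the indices with $\gamma_k\neq0$. This choice is modelled on the elder rule of persistent homology [6]. Forming $VE$ touches only the rows in $S_k$ and costs $O(d|S_k|)$. It changes only columns $j$ with $\gamma_j\ne0$. For these $S_j\supseteq S_k$, so every set still contains the support of its column. Column $k$ becomes zero, and we empty $S_k$. Emptying one set preserves the total order, and so does inserting the same indices into all sets.

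There are at most $d(D+KT)$ insertions, counting the initial ones, and each inserted element is removed at most once. The sizes $|S_k|$ at the singular steps therefore sum to at most $d(D+KT)$. The total time is $O(d^2(D+KT))$, as claimed. ∎
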